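# A Short Proof of the Extreme Point Characterization for Infinite Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romeijn, Sharma and Smith characterized the extreme feasible flows of a countable network in which every node has finite degree. Their condition states that the free arcs form a forest in which no node has two subtrees of positive capacity to infinity. We give a short, self-contained proof of this theorem, for arbitrary real demands and finite or infinite arc bounds. When a tree violates the condition, a single formula gives a perturbation of the flow: its values are the increments of a cut function along the depth-first order of the tree, and flow balance holds because these increments telescope. No recursion for capacities, change of root, compactness argument or max-flow min-cut theorem is needed. We also recover the description of extreme points by free arcs under a non-vanishing support assumption, and their integrality when the data are integral.

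## 1 Introduction

Planning problems without a final period, such as infinite horizon lot-sizing, lead to flow problems on networks with countably many nodes, each of finite degree. Extreme points matter in these models because they are the natural candidates for minimizing a linear or concave cost. In a finite network, a feasible flow is extreme exactly when its free arcs, those whose flow lies strictly between the bounds, contain no cycle. In an infinite network this test is insufficient, since a perturbation may arrive from infinity through one branch of a tree and leave through another.

Romeijn, Sharma and Smith [9, Theorem 3.11] found the correct condition. Their work was published in revised form as [10]; our statement numbers and comparisons refer to [9]. Later, Ghate and Smith [3] described extreme points of countably infinite linear programs as basic feasible solutions under regularity conditions. Related questions have been studied by Grzaślewicz [4] for infinite doubly stochastic matrices and by Yu, Zhang and Zhou [11] for flows on measurable spaces.

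The difficult half of the theorem is to turn a lower bound on cuts into a perturbation. In [9] this is done by proving a recursion for the capacities of subtrees (Lemma 3.3), using it to divide an amount of flow among the children of a node (Lemma 3.9), and repeating the division down two subtrees. The converse relies on a further argument, which moves the root one arc at a time (Lemma 3.7). One could instead obtain the perturbation from a max-flow min-cut theorem for infinite networks (see Lyons [6], Lyons and Peres [7, Theorem 3.1], and Aharoni et al. [1]), but this transfers the difficulty to the theorem quoted.

In this paper, we write the perturbation down directly. We define a function $\varphi$ on sets of nodes as an infimum over cuts, and assign to the arc above a node $v$ the amount by which $\varphi$ changes while the depth-first order passes through the subtree of $v$. Both the bounds and the balance equations can be read off from this formula. For the converse, we examine a perturbed arc closest to the root. This works for any root, so independence of the root follows from the proof at no cost. Of the auxiliary arguments in [9], we retain two elementary ones: sending flow around a cycle, and summing balance equations over a finite set.

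Taking differences of a potential is an old way to build a flow. Our formula is an analogue, for infinite trees, of Hassin's construction [5] of planar maximum flows from distances in the dual graph. Increments of a set function along a chain also appear in the greedy algorithm of Edmonds [2]. We recall a similar use of Hausdorff content in proving Frostman's lemma on the line, although we cannot supply a reference. The theorems below are those of [9]. Our contribution is the proof, which uses none of the results just cited.

Section 2 fixes the notation. Section 3 proves the characterization and then derives its two main consequences. Section 4 contains closing remarks.

## 2 Notation and Definitions

### 2.1 Network definitions

Throughout, $G=(N,A)$ is a directed network with countably many nodes, each incident to finitely many arcs. Node $v$ has a demand $d(v)\in\mathbb R$, and arc $e$ has bounds $-\infty\le \ell(e)<u(e)\le\infty$. Paths, cycles and connectedness ignore the directions of arcs. A loop, or a pair of opposite arcs, counts as a cycle.

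Consider a rooted tree $T$ in $G$. We write $C(v)$ for the set of children of $v$ and, if $v$ is not the root, $e_v$ for the arc joining $v$ to its parent. The subtree $T^v=(N^v,A^v)$ consists of $v$ and all nodes below it. A set $S\subseteq A^v$ is a *finite cut* of $T^v$ if the component of $v$ in $T^v-S$ is finite. Since degrees are finite, this agrees with the definition in [9], which asks that this component have bounded depth.

### 2.2 Feasible flows and extreme points

A vector $x\in\mathbb R^A$ is a *feasible flow* if $\ell\le x\le u$ and, at each node $v$, inflow minus outflow equals $d(v)$. It is an *extreme point* if it is not the midpoint of two distinct feasible flows. For a feasible flow $x$, put

$$r(e)=\min\{x(e)-\ell(e),\,u(e)-x(e)\}\in[0,\infty],\qquad r(S)=\sum_{e\in S}r(e).$$

An arc is *free* if $r(e)>0$. The nodes and the free arcs form the graph $G(x)$.

A *perturbation* of $x$ is a vector $z\in\mathbb R^A$ with inflow equal to outflow at each node and $|z(e)|\le r(e)$ on each arc. These conditions say precisely that $x+z$ and $x-z$ are feasible. Hence *$x$ is an extreme point if and only if its only perturbation is zero.*

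Suppose that $G(x)$ has no cycle. Its components are called *maximal trees*. Let $T$ be one of them, with a root chosen. If $z$ vanishes on all arcs that are not free, let $z_v=\pm z(e_v)$ be the flow from the parent of $v$ to $v$, and let $z_v=0$ at the root. Balance at a node $v$ of $T$ then reads

$$z_v=\sum_{w\in C(v)}z_w. \tag{1}$$

## 3 Extreme Point Flows

### 3.1 The characterization

For a node $v$ of a rooted maximal tree, define its capacity to infinity by

$$R(v)=\inf\{r(S): S\text{ is a finite cut of }T^v\}.$$

Let $w$ be a child of $i$, and suppose that deleting $S\subseteq A^i$ leaves only finitely many nodes of $N^w$ connected to $i$. Then $S$ contains either $e_w$ or a finite cut of $T^w$, so

$$r(S)\ge\min\{r(e_w),R(w)\}. \tag{2}$$

In particular, $R(w)>0$ implies $R(i)>0$.

**Condition 3.1** ([9, Condition 3.6])

(a) *There is no cycle in $G(x)$.*

(b) *Each maximal tree has a choice of root for which no node $i$ with $R(i)>0$ has two distinct children $j,k$ with $R(j)>0$ and $R(k)>0$.*

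We write (b′) for the version of (b) that requires this property for *every* choice of root. We begin with sufficiency.

**Proposition 3.2** *A feasible flow satisfying (a) and (b) is an extreme point.*

**Proof:** Suppose that $z$ is a nonzero perturbation. It vanishes on arcs that are not free, so it is nonzero on some maximal tree. Root this tree as in (b).

Let $S$ be a finite cut of a subtree $T^v$, and sum (1) over the finite component of $v$ in $T^v-S$. After cancellation, $z_v$ is a sum of terms $z_w$ belonging to distinct arcs $e_w\in S$. Thus $|z_v|\le r(S)$, and therefore $|z_v|\le R(v)$.

Choose a node $j$ of least depth with $z_j\ne0$. It is not the root, and its parent $i$ has $z_i=0$. By (1), another child $k$ of $i$ has $z_k\neq0$. Hence $R(j)>0$ and $R(k)>0$, and (2) gives $R(i)>0$. This contradicts (b). □

We turn to necessity.

**Proposition 3.3** *Every extreme point satisfies (a) and (b′).*

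**Proof:** If $G(x)$ has a cycle, sending a small positive amount around it gives a nonzero perturbation. So (a) holds.

Now suppose that, in some rooted maximal tree, a node $i$ has distinct children $j,k$ with $R(j),R(k)>0$. We exhibit a nonzero perturbation supported on $T^i$.

For $S\subseteq A^i$, let $K(S)$ be the node set of the component of $i$ in $T^i-S$. Say that $S$ *resolves* a set $X\subseteq N^i$ if at least one of $K(S)\cap X$ and $K(S)\setminus X$ is finite. Put

$$\varphi(X)=\min\bigl\{1,\ \inf\{r(S): S\text{ resolves }X\}\bigr\}.$$

This function has three properties.

1. *$\varphi(\emptyset)=\varphi(N^i)=0$, and adding one node to $X$ does not change $\varphi(X)$.* Both facts are immediate from the definition.

2. *$|\varphi(X\cup N^v)-\varphi(X)|\le r(e_v)$ for $v\in N^i\setminus\{i\}$.* Indeed, $K(S\cup\{e_v\})=K(S)\setminus N^v$. So if $S$ resolves either of $X$ and $X\cup N^v$, then $S\cup\{e_v\}$ resolves both.

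3. *$\varphi(N^j)>0$.* If $S$ resolves $N^j$, then $K(S)\cap N^j$ or $K(S)\cap N^k$ is finite. By (2), $r(S)\ge\min\{r(e_j),R(j),r(e_k),R(k)\}$, a positive bound independent of $S$.

Order the children of each node, with $j$ first among the children of $i$. Let $L_v$ be the set of nodes of $T^i$ that precede $v$ in the resulting depth-first (lexicographic) order. Explicitly, $L_i=\emptyset$, and if $v$ has children $w_1,\dots,w_n$, then $L_{w_s}=X_{s-1}$, where

$$X_s=L_v\cup\{v\}\cup N^{w_1}\cup\dots\cup N^{w_s}\qquad(0\le s\le n).$$

Define

$$z_v=\varphi(L_v\cup N^v)-\varphi(L_v)\qquad(v\in N^i). \tag{3}$$

By property 1, $z_i=0$. We may therefore take (3) as the flow on the arcs of $T^i$ and put zero on all other arcs. Property 2 gives $|z_v|\le r(e_v)$ on $T^i$. Balance is trivial at nodes outside $N^i$. At a node $v\in N^i$, including a leaf, property 1 gives

$$\sum_{s=1}^n z_{w_s}=\sum_{s=1}^n\bigl(\varphi(X_s)-\varphi(X_{s-1})\bigr)=\varphi(L_v\cup N^v)-\varphi(L_v\cup\{v\})=z_v .$$

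Thus $z$ is a perturbation. Finally, $L_j=\{i\}$, so $z_j=\varphi(N^j)>0$ by properties 1 and 3. Hence $x$ is not an extreme point. □

Since (b′) implies (b), the two propositions prove the main theorem of [9], together with its independence of the root.

**Theorem 3.4** *Let $x$ be a feasible flow in a countable network with finite degrees. The following are equivalent:*

(i) *$x$ is an extreme point;*

(ii) *$x$ satisfies (a) and (b) of Condition 3.1;*

(iii) *$x$ satisfies (a) and (b′).*

**Example.** Take the infinite binary tree of [9, Example 3], with arcs directed away from the root, bounds $0$ and $2$, and one unit of supply at the root. Let $x$ divide the flow equally at every node, so that $r=x$. Identify the nodes, from left to right at each depth, with the dyadic subintervals of $[0,1]$, and let $i$ be the root. If $v$ corresponds to $[s,t]$, then

$$\varphi(L_v)=\min\{s,1-s\},\qquad \varphi(L_v\cup N^v)=\min\{t,1-t\}.$$

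Formula (3) gives $z=x$ on the left half of the tree and $z=-x$ on the right half. It thus expresses $x$ as the midpoint of two flows, each confined to one half.

### 3.2 Problems whose extreme points are determined by their free arcs

Under the following regularity assumption, taken from [9], the values $R(v)$ can be dispensed with.

**Assumption 3.5** *For each extreme point $x$ there is a $\theta>0$ such that $r(e)\ge\theta$ on all free arcs of $x$.*

**Theorem 3.6** ([9, Theorems 3.14 and 3.15]) *Under Assumption 3.5, a feasible flow $x$ is an extreme point if and only if $G(x)$ contains neither a cycle nor a doubly infinite path. Moreover, an extreme point is determined by its set of arcs at the lower bound and its set of arcs at the upper bound.*

In a forest, having no doubly infinite path is the same as having at most one infinite path starting at each node, which is the form used in [9].

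**Proof:** If $x$ is extreme, then $G(x)$ has no cycle. It has no doubly infinite path either, since sending $\theta$ units along that path would give a nonzero perturbation.

Conversely, suppose that $G(x)$ has no cycle and $x$ is not extreme. By Proposition 3.2, some node $i$ has distinct children $j,k$ with $R(j),R(k)>0$. Both $T^j$ and $T^k$ are infinite, since the empty set is a finite cut of a finite tree. Degrees are finite, so starting at $j$ or $k$ we can pass forever to a child whose subtree is infinite. The two resulting paths, joined through $i$, form a doubly infinite path.

Finally, suppose that two extreme points have the same arcs at each bound. Their midpoint has the same free arcs as they do, so it is extreme by the first assertion. The two points therefore coincide. □

### 3.3 Integral network flow problems

As in [9], we measure a flow value by its distance to the nearest integer. Working modulo 1 lets us reuse the proof of Proposition 3.2.

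**Theorem 3.7** ([9, Theorem 3.18 and Corollary 3.19]) *If all demands and all finite bounds are integers, then every extreme point is integral, and Assumption 3.5 holds with $\theta=1$.*

**Proof:** Let $x$ be extreme, so that Condition 3.1 holds. Let $z(e)\in\mathbb R/\mathbb Z$ be the class of $x(e)$, and let $|z(e)|$ be the distance from $x(e)$ to $\mathbb Z$. Since the demands are integers, $z$ is balanced in $\mathbb R/\mathbb Z$ at every node. Since the finite bounds are integers, $|z(e)|\le r(e)$.

The proof of Proposition 3.2 uses only addition and subtraction of the values of $z$, together with the facts that $|a+b|\le|a|+|b|$, that $|-a|=|a|$, and that $|a|=0$ exactly when $a=0$. These facts hold in $\mathbb R/\mathbb Z$, so that proof gives $z=0$. Thus $x$ is integral, and each positive $r(e)$ is at least 1. □

## 4 Conclusions and Future Research

The characterization of extreme flows in countable networks with finite degrees comes down to two uses of cancellation. Summing the balance equations bounds a perturbation by the cuts below it, and summing the increments (3) shows that the cuts themselves define a perturbation.

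Finite degree enters both sums. If a node has infinitely many children, the telescoping sum becomes a series, and $\varphi$ need not be continuous along the sets $X_s$. A natural next step is to determine which summability assumptions allow a formula like (3) in such networks. These include the infinite horizon version of the usual single-source network for lot-sizing, which [9] had to reformulate in order to keep all degrees finite.
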